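# Learning Distribution Grids with Chains of Missing Nodes: The Trade-off between Meters and Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that learn a distribution grid with unknown lines and loads require every unmetered bus to have degree at least three. This paper removes that requirement and determines the cost of doing so. We consider radial grids with $N$ buses under linearized power flow. Line impedances are of comparable size, and injections are independent, sub-Gaussian and uniformly non-Gaussian. Only voltage phasors are measured, at buses that include the feeder head and the leaves. If at most $\ell$ unmetered buses of degree two are consecutive, then $N^{O(\ell+1)}$ samples recover the entire topology, and the impedances up to a common factor. This holds under unknown correlated Gaussian noise of polynomial size. If the junctions are also metered, degrees are bounded and there is no noise, $e^{O(\ell)}\mathrm{poly}(N)$ samples suffice. The dependence on $\ell$ in both exponents is optimal up to constant factors, the first for $\ell\le\sqrt N$. As a consequence, for a bounded-degree grid with $L$ leaves and $n\ge N^C$ noiseless samples, $\Theta(L+N/\log n)$ meters are necessary and sufficient to learn the topology.

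## I. Introduction

A distribution grid is operated as a tree fed from a substation. Its operator needs the topology of this tree and the behavior of its loads, but has real-time meters at only some buses. The remaining buses are called missing. The practical question is how many may be missing before the grid can no longer be learned.

Existing guarantees leave little room, because they exclude missing nodes of degree two. Feeders consist largely of such nodes. In the standard 33-bus feeder, 25 of the 32 load buses have degree two, and the experiments in [1] had to alter this feeder to meet the degree condition. On a long line, the condition asks for a meter at every bus.

We show that this barrier disappears once non-Gaussian injections and higher moments are taken into account. What replaces it is an exchange rate between meters and samples, which we determine up to constant factors.

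### A. Prior Work

Deka, Chertkov and Backhaus [1] recover the topology, and the injection covariances at missing nodes, from second moments of voltages. Their missing nodes are non-adjacent and have degree at least three. The impedances of candidate lines and the injection covariances at observed nodes are inputs. Earlier work [2] locates well-separated missing nodes when injection statistics are known at every node.

Park et al. [3] allow adjacent missing nodes and unknown impedances, using injection samples at the leaves. Cavraro and Kekatos [4] use active probing. With partial metering, both return a reduced tree from which the missing nodes of degree two have been removed. The degree condition also appears in [5] and in the theory of latent trees [6]. See [7] for a survey.

Our tools come from underdetermined independent component analysis (ICA), where qualitative identifiability from non-Gaussian sources is classical [8]. Goyal, Vempala and Xiao [9] give a finite-sample algorithm based on the tensor decomposition of [10]. Its guarantee depends on two quantities that are left as hypotheses: the conditioning of the tensor powers of the mixing vectors, and the size of a high-order cumulant of each source. Our first algorithm follows this scheme, and we bound both quantities for every radial grid in our class.

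Exponential lower bounds for low-dimensional ICA appear in [11], [12]. They do not impose the structure of a grid. We know of no earlier sample bounds for recovering chains of missing nodes, or of a resulting optimal meter count.

### B. Technical Contribution

All results concern the linearized model under Assumptions 1 and 2 below. No genericity is assumed. The algorithms receive voltage samples and a few size bounds. They receive no candidate lines, impedances or injection data. Let $\ell$ be the largest number of consecutive missing nodes of degree two.

1. With meters at the feeder head and the leaves, $N^{O(\ell+1)}$ samples recover every node and line (Theorem 6). Missing nodes may be adjacent, and correlated Gaussian noise of polynomial size is allowed.
2. If the injections are bounded, the voltage distribution determines the full distribution of the fluctuation at every missing node, up to the common scale factor (Theorem 7).
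3. If the junctions are metered too, degrees are at most $\Delta$ and there is no noise, $\Delta^{O(\ell)}\mathrm{poly}(N)$ samples suffice (Theorem 8).
4. Every chain of $\ell$ missing nodes can require $e^{\Omega(\ell)}$ samples. With missing junctions, $(N/\ell)^{\Omega(\ell)}$ samples can be required (Theorem 9).
5. For bounded degree and $n\ge N^C$ noiseless samples, the optimal number of meters is $\Theta(L+N/\log n)$ (Theorem 10).

In particular, a line of $N$ buses can be learned in polynomial time with $O(N/\log N)$ meters, and polynomially many samples do not suffice with $o(N/\log N)$ meters.

Section II gives the model. Section III derives the properties of voltage cumulants that we use. Section IV presents the algorithms, and Section V proves the lower bounds and the meter count. Section VI concludes. Longer estimates are in the Appendix.

## II. Distribution Grid: Structure and Power Flows

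**Structure:** The grid is a tree $\mathcal T$ rooted at the substation. The substation has one neighbor, node $1$, called the *feeder head*. The set $\mathcal V$ of non-substation nodes has size $N\ge2$ and splits into observed nodes $\mathcal O$ and missing nodes $\mathcal M$. We write $\mathcal D^a$ for the descendants of $a$, including $a$, and $a\wedge b$ for the deepest common ancestor of $a$ and $b$.

A *junction* is a node with at least two children. An *anchor* is a node that is observed or is a junction. For an anchor $b\ne1$, the nodes strictly between $b$ and the nearest anchor above it form the *run* $\mathcal R_b$. A run consists of missing nodes of degree two and may be empty. We let $\ell$ be the largest size of a run.

**Power Flow Model:** Let $z_d=r_d+\mathrm i x_d$ be the impedance of the line from $d$ to its parent. Let $Z_d$ be the total impedance between $d$ and the substation. Write $v,\theta,p,q$ for the fluctuations of voltage magnitude, phase, and active and reactive injection. With $u=v+\mathrm i\theta$, the linear coupled power flow model of [1] reads
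$$u_a=\sum_{d\in\mathcal V}Z_{a\wedge d}\,(p_d-\mathrm i q_d).$$
Voltages do not change if all impedances are multiplied by a constant and all terms $p_d-\mathrm i q_d$ are divided by it. We therefore set $h_d=Z_d/z_1$ and $s_d=z_1(p_d-\mathrm iq_d)$. The observed voltages are then
$$u=\sum_{d\in\mathcal V}w_d\,s_d,\qquad w_d(a)=h_{a\wedge d}\quad(a\in\mathcal O).\tag{1}$$
We call $w_d$ the *signature* of $d$. A linear combination of observed voltages has the form $\sum_d f(d)s_d$, and we call $f$ its *profile*. Samples are independent across time.

Fix a constant $K\ge9$. Throughout, $C$ and $c$ are positive constants that depend only on $K$ and may change from line to line.

**Assumption 1:** Every line has $r_d\ge1$, $x_d\ge0$ and $|z_d|\le K$. The feeder head and all leaves are observed.

The lower bound on $r_d$ fixes the units. Leaves must be observed, since a missing leaf has the same signature as its parent. Assumption 1 gives $w_d(1)=1$ for all $d$. If $b$ lies $j$ hops below $a$, it also gives
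$$j/K^2\le \operatorname{Re}(h_b-h_a)\le|h_b-h_a|\le jK.\tag{2}$$
Any two such differences $h',h''$ satisfy $\operatorname{Re}(h'\overline{h''})\ge0$.

**Voltage magnitudes:** Suppose that all lines share one ratio $x/r$, or that all loads share one ratio $q/p\ge0$. Then $v$ alone has the form (1), with real impedances and injections. When these satisfy our assumptions, the algorithms need no phase measurements.

## III. Properties of Voltage Cumulants

For $\zeta\in\mathbb C^2$, let $\|\zeta\|=\max(|\zeta_1|,|\zeta_2|)$ and $M_d(\zeta)=\mathbb E\exp(\zeta_1s_d+\zeta_2\bar s_d)$.

**Assumption 2:** The $s_d$ are independent and centered, and for every $d$:

- (a) $\mathbb E|s_d|^2\ge1/K$, and $\mathbb E e^{\operatorname{Re}(\tau s_d)}\le e^{K|\tau|^2}$ for all $\tau\in\mathbb C$;
- (b) $M_d$ has a zero with $\|\zeta\|\le K$.

A grid satisfying both assumptions is *admissible*. The means need not be known, because differences of disjoint pairs of samples satisfy Assumption 2 with $2K$ in place of $K$.

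Part (b) is a quantitative form of non-Gaussianity. Under (a), it holds for some constant whenever $s_d$ is not Gaussian, as the next result shows.

**Theorem 1.** *Assume (a). Suppose that either (i) $\operatorname{Re}(\tau s_d)$ has a cumulant of order $j\ge3$ and modulus at least $\gamma$, for some $|\tau|=1$, or (ii) $|s_d|\le B$. Then $M_d$ has a zero whose norm is bounded in terms of $K$ and of $(j,\gamma)$ or $B$.*

*Proof.* Let $F(t)=\mathbb Ee^{t\operatorname{Re}(\tau s_d)}=M_d(t\tau/2,t\bar\tau/2)$, with cumulants $\kappa_j$. If $F$ has no zero in $|t|\le R$, then $\log F$ is analytic there and has real part at most $KR^2$. Carathéodory's inequality gives $|\kappa_j|/j!\le2KR^{2-j}$, which bounds $R$ in case (i).

In case (ii), choose $\tau\in\{1,\mathrm i\}$ with $\kappa_2\ge1/(2K)$. The real part is now at most $BR$, so $\kappa_2/2\le2B/R$. ∎

By (a), $|M_d(\zeta)|\le e^{4K\|\zeta\|^2}$. Schwarz's lemma then gives $\rho=\rho(K)\le1$ such that $|M_d-1|\le1/2$ for $\|\zeta\|\le\rho$. On that set,
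$$\psi_d=\log M_d=\sum_{\alpha,\beta}c_{\alpha\beta}(d)\,\zeta_1^\alpha\zeta_2^\beta,\qquad |c_{\alpha\beta}(d)|\le\rho^{-\alpha-\beta},\qquad|\psi_d(\zeta)|\le\|\zeta\|^2/\rho^2.\tag{3}$$
Here $\alpha!\beta!\,c_{\alpha\beta}(d)$ is the joint cumulant of $\alpha$ copies of $s_d$ and $\beta$ copies of $\bar s_d$.

Long runs call for cumulants of high order. Marcinkiewicz's theorem [13] says that these cannot all vanish. We need the following quantitative form, which is proved in Appendix A.

**Theorem 2.** *There is $C_0=C_0(K)$ with the following property. For all $k\ge1$ and all $d$, some pair in $I_k=\{(\alpha,\beta):\alpha\ge k,\ \alpha+\beta\le C_0k\}$ satisfies $|c_{\alpha\beta}(d)|\ge C_0^{-k}$.*

The pair may depend on $d$, so we combine all pairs at random. Fix $k\ge3$. Draw independent standard complex Gaussians $g_{\alpha\beta}$ for $(\alpha,\beta)\in I_k$, and put $\gamma_d=\sum g_{\alpha\beta}c_{\alpha\beta}(d)$. Each $\gamma_d$ is complex Gaussian with variance at least $C_0^{-2k}$. By (3) and a union bound, with probability at least $0.99$,
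$$\sum|g_{\alpha\beta}|\le C^k\qquad\text{and}\qquad C^{-k}/N\le|\gamma_d|\le C^k\quad\text{for all }d.\tag{4}$$

Write $X^{[j]}$ for $j$ copies of $X$. For linear combinations $X_1,\dots,X_k,X$ of observed voltages, define
$$\Lambda(X_1,\dots,X_k;X)=\sum_{(\alpha,\beta)\in I_k}\frac{g_{\alpha\beta}}{\alpha!\beta!}\operatorname{cum}\big(X_1,\dots,X_k,X^{[\alpha-k]},\bar X^{[\beta]}\big).\tag{5}$$
Let $f_j$ be the profile of $X_j$. Suppose that the profile of $X$ equals $1$ wherever $f_1\cdots f_k\ne0$. Cumulants are multilinear and add over independent terms, so
$$\Lambda(X_1,\dots,X_k;X)=\sum_d\gamma_d\,f_1(d)\cdots f_k(d).\tag{6}$$
Independent Gaussian noise does not change (6), because $k\ge3$.

The next two results use the radial structure. The first shows that it suffices to find the signatures.

**Theorem 3.** *The unordered set of signatures determines $\mathcal T$, the positions of the observed nodes and all $h_d$. If the signatures are known to entrywise error $\epsilon\le1/(10K^2)$, the tree is recovered exactly and each $h_d$ to error $\epsilon$.*

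*Proof.* We claim that
$$\max_{a\in\mathcal O}\operatorname{Re}\big(w_d(a)-w_{d'}(a)\big)=\operatorname{Re}(h_d-h_{d\wedge d'}).\tag{7}$$
If $a\wedge d$ lies strictly below $d\wedge d'$, then $a\wedge d'=d\wedge d'$, and the difference is at most the right side. Otherwise $a\wedge d$ is an ancestor of $a\wedge d'$, and the difference is at most $0$. Equality holds at $a=1$ if $d$ is an ancestor of $d'$, and at a leaf in $\mathcal D^d$ if it is not.

By (2), the value in (7) is $0$ when $d$ is an ancestor of $d'$, and is at least $K^{-2}$ otherwise. This determines the tree.

For $a\in\mathcal O$, the maximizers of $d\mapsto\operatorname{Re}w_d(a)$ are the nodes of $\mathcal D^a$, again with a gap of $K^{-2}$. This locates $a$. Finally, $h_d=w_d(a)$ for any observed $a\in\mathcal D^d$. ∎

The second result shows that polynomials of low degree separate the signatures. The degree depends only on the longest run. It does not depend on the depth, the node degrees or the number of adjacent missing junctions.

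**Theorem 4.** *Let $m=\ell+3$. For each $d$ there is a homogeneous polynomial $\pi_d$ of degree $m$ on $\mathbb C^{\mathcal O}$ with $\pi_d(w_d)=1$ and $\pi_d(w_{d'})=0$ for $d'\ne d$. The absolute values of its coefficients sum to at most $N^{Cm}$. Hence the matrix $W$ with columns $w_d^{\otimes m}$ has a left inverse of norm at most $N^{Cm}$.*

*Proof.* Since $w_d(1)=1$, any polynomial of degree at most $m$ can be homogenized.

Let $b\ne1$ be an anchor, and let $a$ be the nearest anchor above it. Choose observed nodes $o_0,o_1,o_2$ with $o_0\wedge b=a$ and $o_1\wedge o_2=b$. This is possible because an anchor is either observed or has leaves in two different branches. Define
$$\lambda_j(w)=\frac{w(o_j)-h_a}{h_b-h_a}\quad(j=0,1,2),\qquad t_d=\frac{h_d-h_a}{h_b-h_a}\quad(d\in\mathcal R_b).$$
At $w=w_d$ there are three cases.

- If $d\in\mathcal R_b$, then $\lambda_0=0$ and $\lambda_1=\lambda_2=t_d$.
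- If $d\in\mathcal D^b$, then $\lambda_0=0$, and $\lambda_1=1$ or $\lambda_2=1$.
- Otherwise $\lambda_1=\lambda_2$. Their common value is $0$ if $d\in\mathcal D^a$, and is $\lambda_0$ if not.

For $d\in\mathcal R_b$, the product
$$\lambda_1(\lambda_1-\lambda_0)(1-\lambda_1)(1-\lambda_2)\prod_{j\in\mathcal R_b\setminus\{d\}}(\lambda_1-t_j)$$
therefore vanishes at every signature except $w_d$. It has at most $m$ factors. By (2), each factor has modulus at least $1/(K^3N)$ at $w_d$. Normalizing gives $\pi_d$.

For the anchors, consider the cubic
$$\chi_b^0=1-(1-\lambda_1)(1-\lambda_2)(1+2\lambda_1)-\lambda_0\lambda_1(3-2\lambda_1).$$
It equals $1$ in the second case. In the third case it equals $\lambda_1(\lambda_1-\lambda_0)(3-2\lambda_1)=0$. Thus, on the signatures,
$$\chi_b=\chi_b^0-\sum_{d\in\mathcal R_b}\chi_b^0(w_d)\,\pi_d$$
is the indicator of $\mathcal D^b$. Put $\chi_1=1$. For any anchor $a$, take
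$$\pi_a=\chi_a-\sum_b\Big(\chi_b+\sum_{d\in\mathcal R_b}\pi_d\Big),$$
where $b$ ranges over the anchors whose nearest anchor above is $a$.

Each $\lambda_j$ has coefficients of size at most $CN$, which gives the coefficient bound. The coefficients of the $\pi_d$ form the rows of a left inverse of $W$. ∎

## IV. Learning with Missing Nodes

Both algorithms end with a matrix pencil step. This step is standard [9], [10], and Appendix B proves the form that we use. We write $W^+$ for the pseudoinverse.

**Theorem 5.** *Let $W\in\mathbb C^{P\times r}$ have full column rank. Let $\xi_1,\dots,\xi_r\in\mathbb C^{P'}$ have first coordinate $1$, and let*
$$A_j=W\operatorname{diag}\big(\omega_d\,\xi_d(j)\big)W^T,\qquad 1\le j\le P'.$$
*Let $\Gamma\ge2$ be a known upper bound on $P$, $P'$, $\|W\|$, $\|W^+\|$, $|\omega_d|^{\pm1}$, $\|\xi_d\|$ and $\|\xi_d-\xi_{d'}\|^{-1}$ for $d\neq d'$. Given the $A_j$ to error $\delta\le\Gamma^{-C}$, a polynomial-time procedure finds $r$ and the set $\{\xi_d\}$ to error $\Gamma^C\delta$, with probability at least $1-1/\Gamma$.*

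The algorithms are given $K$ and upper bounds on $N$ and $\ell$. Algorithm 2 is also given a bound $\Delta$ on the degrees. Population moments and cumulants are replaced by their sample versions.

### A. Missing nodes of any degree

Here we observe $y=u+\eta$. The noise $\eta$ is a centered Gaussian vector, independent of the $s_d$, with unknown covariance and $\mathbb E|\eta_a|^2\le N^K$. It can represent meter error, fluctuation of the substation voltage, and a Gaussian component of the injections with arbitrary correlation across nodes.

> **Algorithm 1: Learning with meters at the feeder head and leaves**
>
> **Input:** Samples of $y$. **Output:** $\mathcal T$ and all $h_d$.
>
> 1. Set $m=\ell+3$ and $k=2m+1$. Draw the $g_{\alpha\beta}$.
> 2. For each $a\in\mathcal O$, form the matrix indexed by $\mathcal O^m\times\mathcal O^m$ with entries
> $$A_a(\mathbf b,\mathbf c)=\Lambda(y_{b_1},\dots,y_{b_m},y_{c_1},\dots,y_{c_m},y_a;\,y_1).$$
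> 3. Apply Theorem 5 to obtain the signatures.
> 4. Build the tree by Theorem 3.

**Theorem 6.** *Consider an admissible grid with noise as above, and let $0<\epsilon\le1$. From $n\ge N^{C(\ell+1)}\epsilon^{-2}$ samples, Algorithm 1 returns $\mathcal T$ exactly and every $h_d$ to error $\epsilon$, with probability at least $0.9$. Its running time is polynomial in $n$.*

*Proof.* The profile of $u_1$ is identically $1$. By (6),
$$A_a=W\operatorname{diag}\big(\gamma_dw_d(a)\big)W^T,$$
with $W$ as in Theorem 4. Distinct signatures are at distance at least $K^{-2}$, by (7). Together with (4) and Theorem 4, this shows that Theorem 5 applies with $\xi_d=w_d$ and $\Gamma=N^{Cm}$.

Appendix C shows that the stated number of samples gives all entries of the $A_a$ to error $\epsilon N^{-Cm}$, with probability at least $0.99$. Theorems 5 and 3 complete the proof. ∎

For $\ell=0$ this is a polynomial-time algorithm for all placements of missing nodes of degree at least three, adjacent or not. The same polynomials $\pi_d$ also isolate the injections.

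**Theorem 7.** *Suppose that two admissible grids with the same observed nodes, each with its own Gaussian noise, give the same distribution of $y$. Then they have the same tree and the same $h_d$, and corresponding $s_d$ have the same cumulants of all orders at least three. If the $s_d$ are bounded in both grids, they have the same distributions.*

*Proof.* The first claim follows from Theorem 6 by letting $\epsilon\to0$.

For $\alpha\ge m$, the cumulants $\operatorname{cum}(y_{a_1},\dots,y_{a_m},y_1^{[\alpha-m]},\bar y_1^{[\beta]})$ form the tensor $\alpha!\beta!\sum_dc_{\alpha\beta}(d)w_d^{\otimes m}$. Theorem 4 extracts each $c_{\alpha\beta}(d)$ from it. Since $c_{\beta\alpha}=\overline{c_{\alpha\beta}}$, the two versions of $\psi_d$ differ near $0$ by a polynomial.

On the real plane $\zeta_2=\bar\zeta_1$, both versions are real-analytic and lie between $0$ and $4K|\zeta_1|^2$. The identity extends to the whole plane, so the polynomial has degree at most two. For bounded injections the growth is at most linear. The polynomial then has degree at most one, and it vanishes because the injections are centered. ∎

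Theorem 7 is an identifiability result. We do not claim a rate for estimating these distributions.

### B. Missing nodes of degree two only

Now suppose that all junctions are observed, there is no noise, and degrees are at most $\Delta$, where $2\le\Delta\le N$. The anchors are then exactly the observed nodes. Let $\mathcal T_{\mathcal O}$ be the tree on $\mathcal O$ obtained by replacing each run with a single edge.

The factor $N^{\ell}$ in Theorem 6 arises because each voltage carries the fluctuations of the whole grid. We avoid it by forming combinations of voltages whose profiles are supported near a single run.

**The contracted tree:** This step is the spanning tree method of [1], written for phasors. Let $\phi_{ab}=\mathbb E|u_a-u_b|^2$.

Fix $d$. As a node $j$ moves along a path in $\mathcal T$, the node $j\wedge d$ moves monotonically along the path from the root to $d$. Hence, if $b$ lies between $a$ and $c$,
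$$\operatorname{Re}\big[(h_{a\wedge d}-h_{b\wedge d})\overline{(h_{b\wedge d}-h_{c\wedge d})}\big]\ge0.$$
It follows that $\phi_{ac}\ge\phi_{ab}+\phi_{bc}$. Also $\phi_{ab}\ge K^{-5}$ for $a\ne b$, by (2) and Assumption 2(a). So $\mathcal T_{\mathcal O}$ is the unique minimum spanning tree for the weights $\phi$, even after errors smaller than $K^{-5}/2$.

Let $b$ be a child of $a$ in $\mathcal T_{\mathcal O}$. The profile of $u_b-u_a$ is supported on $\mathcal R_b\cup\mathcal D^b$, where $w_d(a)=h_a$. Therefore
$$h_a=\frac{\mathbb E[u_a\overline{(u_b-u_a)}]}{\mathbb E[u_1\overline{(u_b-u_a)}]}.\tag{8}$$
The denominator has real part at least $K^{-3}$. This gives $h_a$ at every observed node that is not a leaf.

**Local combinations:** For an edge from $a$ to its child $b$ in $\mathcal T_{\mathcal O}$, make the following definitions.

- If $b$ is not a leaf, let $\Theta_b=h_b-h_a$ and $S_b=\mathcal R_b$.
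- If $b$ is a leaf, let $\Theta_b=K(\ell+1)$ and $S_b=\mathcal R_b\cup\{b\}$.

In both cases put $J_b=(u_b-u_a)/\Theta_b$, and put $t_d=(h_d-h_a)/\Theta_b$ for $d\in S_b$. Let $J_1=u_1$. For an observed non-leaf $a$, define
$$U_a=J_a-\sum_{b\text{ a non-leaf child of }a}J_b,$$
where children are taken in $\mathcal T_{\mathcal O}$. For a leaf $b$, put $U_b=0$.

For non-leaf $b$, the profile of $J_b$ is $t_d$ on $\mathcal R_b$, is $1$ on $\mathcal D^b$, and is $0$ elsewhere. So the profile of $U_a$ is

- $t_d$ on $\mathcal R_a$, and $1$ at $a$;
- $1-t_d$ on $S_b$ for each non-leaf child $b$;
- $1$ on $S_b$ for each leaf child $b$;
- $0$ elsewhere.

These values have modulus at most $1$, by (2) and the sentence after it. At most $\Delta(\ell+1)$ of them are nonzero.

> **Algorithm 2: Learning with metered junctions**
>
> **Input:** Samples of $u$, split into two halves. **Output:** $\mathcal T$ and all $h_d$.
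>
> 1. From the first half, find $\mathcal T_{\mathcal O}$ as a minimum spanning tree rooted at node $1$, and evaluate (8).
> 2. Set $k=2\ell+3$. Draw the $g_{\alpha\beta}$.
> 3. For each edge from $a$ to $b$ in $\mathcal T_{\mathcal O}$, let $X=U_a+U_b$. Let $Y=J_b$ if $b$ is a leaf, and $Y=U_b$ otherwise. From the second half, compute
> $$\mu_j=\Lambda\big(U_a,Y^{[j+1]},X^{[k-j-2]};X\big),\qquad0\le j\le2\ell+1.$$
> 4. Apply Theorem 5 to the Hankel matrices $(\mu_{j+j'})$ and $(\mu_{j+j'+1})$, with $0\le j,j'\le\ell$. This gives $\{t_d:d\in S_b\}$.
> 5. Set $h_d=h_a+\Theta_bt_d$, and place the nodes of $S_b$ along the edge in order of $\operatorname{Re}h_d$.

**Theorem 8.** *Consider an admissible grid with observed junctions, degrees at most $\Delta$ and no noise, and let $0<\epsilon\le1$. From $n\ge N^C\Delta^{C\ell}\epsilon^{-2}$ samples, Algorithm 2 returns $\mathcal T$ exactly and every $h_d$ to error $\epsilon$, with probability at least $0.9$. Its running time is polynomial in $n$.*

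*Proof.* Fix an edge. The product of the profiles of $U_a$ and $Y$ vanishes outside $S_b$. On $S_b$, the profile of $X$ is $1$ and that of $Y$ is $t_d$. By (6),
$$\mu_j=\sum_{d\in S_b}\omega_d\,t_d^{\,j},$$
where $\omega_d=\gamma_dt_d$ if $b$ is a leaf and $\omega_d=\gamma_dt_d(1-t_d)$ otherwise. By (2) and (4), $|\omega_d|^{\pm1}\le N^Ce^{C\ell}$.

The Hankel matrices thus have the form in Theorem 5, with $\xi_d=(1,t_d)$ and the Vandermonde matrix $W=(t_d^{\,j})_{0\le j\le\ell,\ d\in S_b}$. This is Prony's method. If $S_b$ is empty, both matrices vanish and the procedure returns $r=0$.

Otherwise let $r=|S_b|\le\ell+1$. We have $|t_d|\le1$. By (2), nodes $j$ hops apart satisfy $|t_d-t_{d'}|\ge j/(K^3(\ell+1))$. Consider the Lagrange polynomial of a node that has $j$ nodes of $S_b$ above it. The absolute values of its coefficients sum to at most
$$\frac{(2K^3(\ell+1))^{r-1}}{j!\,(r-1-j)!}\le\frac{(4K^3(\ell+1))^{r-1}}{(r-1)!}\le e^{4K^3(\ell+1)}.$$
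These polynomials form a left inverse of $W$. So Theorem 5 applies with $\Gamma=N^Ce^{C\ell}$, and we may take $\Gamma\ge100N$ to cover all edges.

Appendix C shows that the stated number of samples gives all $\mu_j$ to error $\epsilon\Gamma^{-C}$ with probability at least $0.98$, including the errors from Step 1. By (2), Step 5 then orders the nodes correctly. ∎

## V. Limits of Learning and the Number of Meters

Call two grids *$n$-indistinguishable* if no test on $n$ noiseless samples identifies each of them with probability at least $0.9$. This holds whenever $n$ times the total variation distance between their one-sample distributions is less than $0.8$.

**Theorem 9.** *Let $\ell\ge4$ be even.*

1. *Take any tree and meter placement, with the feeder head and leaves observed, that has a run of at least $\ell$ nodes. There are two admissible grids, one on this tree and one with that run a node shorter, that are $n$-indistinguishable for all $n\le2^{3\ell/4-1}$. This remains true if all voltages and injections outside the run are measured.*
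2. *Let $2^D\ge\ell$ and $N=2^{D+2}-2+\ell$. There are two admissible grids of maximum degree three, with $N$ and $N-1$ nodes and no run longer than $\ell$, that are $n$-indistinguishable for all $n\le\frac12(N/2\ell)^{\ell/2}$.*

*Proof.* All impedances are $(1+\mathrm i)$ times a real length. Lengths equal $1$ unless stated otherwise, so the $h_d$ are real.

*Two ways to fill a run.* We use the classical fact that polynomials differing by a constant have roots with equal power sums. Write $\ell=2k+2$ and
$$Q(x)=(1-4x^2)\prod_{j=1}^k\Big(1-\frac{x^2}{16j^2}\Big).$$
At $x=4j\pm1$ with $1\le j\le k$, Euler's product for the sine gives
$$|Q(x)|\ge(4x^2-1)\frac{|\sin(\pi x/4)|}{\pi x/4}>1,$$
because the omitted factors lie in $(0,1)$. Also, $Q$ has opposite signs at $4j-1$ and $4j+1$. So $Q-1$ has a root in each interval $\pm(4j-1,4j+1)$, and it has a double root at $0$. These are all of its $\ell$ roots.

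Let $x_1,\dots,x_\ell$ be the roots of $Q$, and let $x_1',\dots,x_\ell'$ be those of $Q-1$. Newton's identities give
$$\sum_jx_j^\alpha=\sum_j(x_j')^\alpha,\qquad0\le\alpha<\ell.\tag{9}$$

Identify a stretch of the feeder with the interval $[-4k-4,\,4k+4]$. The first grid has $\ell$ missing nodes inside it, at the $x_j$. The second has $\ell-1$ missing nodes, at the distinct $x_j'$. All line lengths lie in $[1,6]$, and the grids agree outside the stretch.

Every node has an independent injection $\sigma+2G$, where $\sigma$ is a random sign and $G$ is a standard real Gaussian. The one exception is the node at $0$ in the second grid, which carries the sum of two independent copies. The generating functions contain the factor $\cosh(\zeta_1+\zeta_2)$, and both grids are admissible for $K\ge9$.

A joint cumulant of order $\alpha$ of $\sum_j\sigma_j(1,x_j)$ is a fixed multiple of a power sum of degree at most $\alpha$. By (9), this vector and its primed version have the same moments of all orders below $\ell$.

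*Part 1.* The effect of a node in the stretch on any voltage outside it is an affine function of its position. So the stretch enters the data only through
$$\sum_j\sigma_j(1,x_j)+2\sum_jG_j(1,x_j).$$
The second sum is Gaussian with covariance $4S$, where $S=\sum_j(1,x_j)^T(1,x_j)$. By (9), $S$ is the same in both grids. After multiplying by $(4S)^{-1/2}$, Theorem 12 in Appendix D applies with $\nu=1/4$. The total variation distance is at most $\sqrt2\cdot2^{-3\ell/4}$.

*Part 2.* Join the tops of two complete binary trees of depth $D$ by the stretch. Observe all $2^{D+1}$ tips. Let one tip be the feeder head, and attach the substation to it.

For a missing node $d$, let $\omega_d$ be the distribution of the first observed node reached by a random walk from $d$, with conductances equal to inverse lengths. For each observed $a$, the function $d\mapsto h_{a\wedge d}$ is harmonic at the missing nodes. Hence $w_d=\sum_{a\in\mathcal O}\omega_d(a)w_a$, and $u$ is the same linear function, in both grids, of
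$$s_{\mathcal O}+\sum_{d\in\mathcal M}\omega_ds_d.$$

Along the stretch, $\omega_d$ is an affine function of position, the same in both grids. Its values therefore lie in a fixed plane. By symmetry $\omega_d(a)\le2^{-D}$ there, so $\|\omega_d\|_2^2\le2^{-D}$.

Let $\omega_j$ be the value at $x_j$, or at $x_j'$ in the second grid. Set aside the term $\sum_j\sigma_j\omega_j$ and the Gaussian part $2G_{\mathcal O}$ of the observed injections. The remaining terms are independent of these two and, by (9), have the same distribution in both grids.

Project $G_{\mathcal O}$ onto the plane; its orthogonal component is independent of the projection. Apply Theorem 12 to $\frac12\sum_j\sigma_j\omega_j$, with $\nu=\ell2^{-D}/4$. Since $N\le5\cdot2^D$, the total variation distance is at most $\sqrt2\,(2\ell/N)^{\ell/2}$. ∎

Part 1 matches the exponent of Theorem 8 for bounded degree. Part 2 matches the exponent of Theorem 6 for $\ell\le\sqrt N$. Metering the junctions therefore lowers the contribution of the runs to the exponent from order $\ell\log N$ to order $\ell$.

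**Second moments do not suffice:** The two grids in Part 1 have identical voltage covariances, already for $\ell=4$. If the signs $\sigma$ are removed, they have identical voltage distributions. So Assumption 2(b) cannot be dropped.

**Knowing $N$ does not help:** If the tree has two such runs, use the construction in opposite directions on them. This gives two different metered trees of the same size, and at most doubles the total variation bound.

We can now count meters.

**Theorem 10.** *There are constants $c,C>0$, depending only on $K$ and $\Delta$, with the following property. Let $\mathcal T$ be any tree with $N$ nodes, $L$ leaves and degrees at most $\Delta$, and let $n\ge N^C$.*

1. *There is a placement of at most $C(L+N/\log n)$ meters for which Algorithm 2 recovers $\mathcal T$ from $n$ noiseless samples, with probability at least $0.9$, for all admissible lines and injections.*
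2. *For every placement of fewer than $c(L+N/\log n)$ meters, there are two $n$-indistinguishable grids, one on $\mathcal T$ and one with a missing node removed. Both satisfy the bounds on lines and injections in Assumptions 1 and 2.*

*Proof.* For Part 1, choose $\ell=\lfloor c'\log n\rfloor$ with $c'$ small enough that the sample bound of Theorem 8, at $\epsilon=1$, is at most $n$. Meter the feeder head, the leaves and the junctions, which together number at most $2L$. On each remaining path, meter every $(\ell+1)$-th node. This uses at most $2L+N/(\ell+1)$ meters.

For Part 2, first suppose that a leaf is missing. Use the injections of Theorem 9, delete that leaf, and add its injection to its parent. The data are unchanged.

Otherwise $|\mathcal O|\ge L$. After adding a meter at the feeder head if needed, there are at most $2|\mathcal O|$ anchors. Some run then has at least $N/(2|\mathcal O|)-1$ nodes. If $|\mathcal O|<c''N/\log n$ with $c''$ small, Part 1 of Theorem 9 applies with $2^{3\ell/4-1}\ge n$. It remains to take $c=\min(1,c'')/2$. ∎

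The placement in Part 1 depends on the tree. The algorithm is told only the bounds $K$, $N$, $\Delta$ and $\ell$.

## VI. Conclusions

Missing nodes of degree two can be learned from voltages alone when the injections are non-Gaussian. The sample cost is exponential in the longest run of such nodes, and this cost cannot be avoided. For noiseless data on bounded-degree grids, it yields an optimal meter count of $\Theta(L+N/\log n)$.

The results are theoretical. They concern the linearized model, the constants are not optimized, and we report no simulations. We have not shown that the faster algorithm tolerates noise. Other open questions are rates for estimating the missing injection distributions, magnitude-only data when neither $x/r$ nor $q/p$ is uniform, and nonlinear power flow.

## Appendix

### A. Proof of Theorem 2

Drop the index $d$, and let $E=M^k\,\partial_1^k\psi/k!$. This is a polynomial in $M$ and its derivatives, so it extends to an entire function.

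*Upper bound.* Where $M(\zeta)\ne0$, the value $E(\zeta)$ is the coefficient of $t^k$ in
$$\log\frac{M(\zeta_1+tM(\zeta),\zeta_2)}{M(\zeta)}.$$
The function $M$ and its gradient are bounded in terms of $K$ on bounded sets. So for $\|\zeta\|\le2K+4$ and $|t|\le c$, the fraction is within $1/2$ of $1$. Cauchy's estimate gives $|E|\le C^k$ on $\|\zeta\|\le2K+4$.

*Lower bound at one point.* Let $\zeta^*$ be the zero in Assumption 2(b), and let $F(t)=M(t,\zeta_2^*)$. By Jensen's inequality,
$$F(\overline{\zeta_2^*})=\mathbb Ee^{2\operatorname{Re}(\overline{\zeta_2^*}s)}\ge1.$$
The entire functions with $|F(t)|\le e^{4K(|t|+K)^2}$ and $\max_{|t|\le K}|F|\ge1$ form a compact family. On this family, $\max_{R\in[K+1,K+2]}\min_{|t|=R}|F(t)|$ is continuous and positive. Hence $|F|\ge c$ on some circle $|t|=R$ with $R$ in this range.

The circle encloses $n_0\ge1$ zeros of $F$. Integration by parts gives
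$$\frac1{2\pi\mathrm i}\oint_{|t|=R}t^{k-1}(F'/F)^{(k-1)}\,dt=(-1)^{k-1}(k-1)!\,n_0.$$
So $|E(\zeta^\circ)|\ge(c/R)^k/k\ge C^{-k}$ at some point with $\|\zeta^\circ\|\le K+2$.

*Transfer to the origin.* Apply Hadamard's three-circles theorem to $t\mapsto E(t\zeta^\circ)$, with radii $\rho/(4K+8)$, $1$ and $2$. It gives a point with $\|\zeta\|\le\rho/4$ and $|E(\zeta)|\ge C^{-k}$. Since $|M|\le3/2$ there,
$$\Big|\sum_{\alpha\ge k,\ \beta\ge0}\binom{\alpha}{k}c_{\alpha\beta}\,\zeta_1^{\alpha-k}\zeta_2^\beta\Big|\ge C_1^{-k}$$
for a constant $C_1$.

By (3), each term has modulus at most $(4/\rho)^k2^{-\alpha-\beta}$. For $C_0$ large, the terms with $\alpha+\beta>C_0k$ therefore sum to at most $C_1^{-k}/2$. Each remaining term has modulus at most $4^k2^{-\alpha-\beta}|c_{\alpha\beta}|$. So some pair in $I_k$ has $|c_{\alpha\beta}|\ge C_1^{-k}4^{-k}/8$. Enlarging $C_0$ completes the proof. ∎

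### B. Proof of Theorem 5

The matrix $A_1$ has rank $r$, and its nonzero singular values are at least $\Gamma^{-3}$. Discard the singular values of its estimate that are below $\Gamma^{-3}/2$. This recovers $r$.

For matrices of equal rank, $\|A^+-B^+\|\le2\|A^+\|\|B^+\|\|A-B\|$ by [14]. So we obtain, to error $\Gamma^C\delta$, the matrices
$$B_j=A_jA_1^+=W\operatorname{diag}(\xi_d(j))\,W^+.$$

Let $B=\sum_jg_jB_j$, with $g$ a standard complex Gaussian vector. Its nonzero eigenvalues are the numbers $g^T\xi_d$, with spectral projectors $\Pi_d=We_de_d^TW^+$. With probability at least $1-1/\Gamma$, we have $\|g\|\le\Gamma^C$, and these eigenvalues are at distance at least $\Gamma^{-C}$ from each other and from $0$.

Draw a circle around each eigenvalue of $B$, including $0$, with radius one third of this distance. On these circles,
$$(t-B)^{-1}=W\operatorname{diag}\big((t-g^T\xi_d)^{-1}\big)W^++t^{-1}(I-WW^+)$$
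has norm at most $\Gamma^C$. By the resolvent identity, the estimate of $B$ has exactly one eigenvalue near each $g^T\xi_d$, and its other eigenvalues are near $0$. The corresponding projectors are within $\Gamma^C\delta$ of the $\Pi_d$. Finally, $\xi_d(j)=\operatorname{tr}(B_j\Pi_d)$. ∎

### C. Sample Bounds for Theorems 6 and 8

**Theorem 11.** *Let $\Xi$ be a random vector in $\mathbb C^r$. Let $F(t)=\mathbb Ee^{t^T\Xi}$, and let $\hat F$ be its empirical version from $n$ samples. Suppose that $\mathbb E|e^{t^T\Xi}|^2\le H$ and $|F(t)|\ge1/H$ for $\|t\|_\infty\le2$. If $\delta\le1$ and $n\ge2^{r+2}H^3/(\vartheta\delta^2)$, then with probability at least $1-\vartheta$, all Taylor coefficients of $\log\hat F$ at $0$ are within $\delta$ of those of $\log F$.*

*Proof.* Write $\hat F-F=\sum_\alpha b_\alpha t^\alpha$. Parseval's identity on the torus of radius $2$ gives $\mathbb E\sum4^{|\alpha|}|b_\alpha|^2\le H/n$. On the unit polydisc, the Cauchy–Schwarz inequality gives
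$$|\hat F-F|^2\le(4/3)^r\sum4^{|\alpha|}|b_\alpha|^2.$$
By Markov's inequality, $|\hat F/F-1|\le\delta/2$ there with probability at least $1-\vartheta$. Then $|\log(\hat F/F)|\le\delta$, and Cauchy's estimates apply. ∎

We take $\Xi$ to be $\varrho$ times a list of the variables in (5), including $\bar X$, for a scale $\varrho\le1$. Without noise,
$$t^T\Xi=\sum_d(\zeta^d_1s_d+\zeta^d_2\bar s_d),$$
with each $\zeta^d$ linear in $t$. Suppose that $\|\zeta^d\|\le\rho/2$ for all $d$ and all $\|t\|_\infty\le2$. By Assumption 2(a) and (3), we may then take
$$\log H=C\max_t\sum_d\|\zeta^d\|^2.$$
Gaussian noise adds at most a constant times its variance in $t^T\Xi$.

Each cumulant in (5), divided by $\alpha!\beta!$, equals a Taylor coefficient of $\log F$ times $\varrho^{-\alpha-\beta}$ times a ratio of factorials that is at most $1$. By (4), an error $\delta$ in the coefficients causes an error of at most
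$$C^k\varrho^{-C_0k}\,\delta\tag{10}$$
in $\Lambda$.

*Algorithm 1.* For each entry use $r=k+2$ and $\varrho=N^{-C}$, so that $H\le C$. There are at most $N^k$ entries, so take $\vartheta=N^{-k}/100$. By (10), the required accuracy follows from $\delta=\epsilon N^{-Cm}$. This needs $N^{C(\ell+1)}\epsilon^{-2}$ samples.

*Algorithm 2.* Let $\delta=\epsilon N^{-C}\Delta^{-C\ell}$. By Chebyshev's inequality, $N^C\delta^{-2}$ samples give all second moments to error $\delta N^{-C}$, with probability at least $0.99$. The spanning tree is then correct. By (8), the computed profiles of $U_a$, $X$ and $Y$ differ from the exact ones by at most $\delta N^{-C}$ at each node.

Condition on the first half of the samples. For each edge use $\Xi=\varrho(U_a,Y,X,\bar X)$ with $\varrho=c/\sqrt\Delta$. The exact profiles are bounded by $2$ and are supported on at most $2\Delta(\ell+1)$ nodes. Hence $\|\zeta^d\|\le\rho/2$ and
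$$\sum_d\|\zeta^d\|^2\le C(\ell+1),$$
for both the exact and the computed profiles. So $H\le e^{C(\ell+1)}$.

The $\psi_d$ are Lipschitz on $\|\zeta\|\le\rho/2$. Using the computed profiles therefore changes $\log F$ by at most $\delta$ on the unit polydisc, and changes each Taylor coefficient by at most $\delta$.

Apply Theorem 11 with $r=4$ and $\vartheta=1/(100N)$. By (10), every $\mu_j$ has error at most $(C\Delta)^{C(\ell+1)}\delta$. This is at most $\epsilon\Gamma^{-C}$ when the constant in $\delta$ is large enough. The number of samples used is $N^C\Delta^{C\ell}\epsilon^{-2}$. ∎

### D. Moment Matching under Gaussian Smoothing

The following is a two-dimensional version of a standard estimate; see [15].

**Theorem 12.** *Let $A,A'$ be random vectors in $\mathbb R^2$ with the same moments of all orders below $\ell$. Suppose that both satisfy $\mathbb Ee^{\theta\cdot A}\le e^{\nu|\theta|^2/2}$ for all $\theta$, where $\nu\le1/2$. Let $G$ be an independent standard Gaussian vector. Then $A+G$ and $A'+G$ are within $\sqrt2\,(\sqrt2\nu)^{\ell/2}$ in total variation.*

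*Proof.* Let $f,f'$ be the two densities relative to the standard Gaussian measure. Let $T_j=\mathbb EA^{\otimes j}$, and define $T_j'$ likewise. For independent $A$ and $A'$, the inner product of $f$ and $f'$ in $L^2$ of that measure is $\mathbb Ee^{A\cdot A'}$. Expanding the exponentials gives
$$\|f-f'\|^2=\sum_{j\ge\ell}\|T_j-T_j'\|^2/j!.$$

Let $\lambda=1/(\sqrt2\nu)\ge1$, and let $\tilde A$ be an independent copy of $A$. Then
$$\sum_j\frac{\lambda^j\|T_j\|^2}{j!}=\mathbb Ee^{\lambda A\cdot\tilde A}\le\mathbb Ee^{\lambda^2\nu|A|^2/2}=\mathbb Ee^{\lambda\sqrt\nu\,G\cdot A}\le\mathbb Ee^{\lambda^2\nu^2|G|^2/2}=2.$$
The same bound holds for $A'$. Hence $\|f-f'\|^2\le8\lambda^{-\ell}$. The total variation distance is at most $\|f-f'\|/2$. ∎
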